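# Bent sliders and a faster-than-parametric rate for low-rank metric learning from perceptual adjustment queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a perceptual adjustment query (PAQ), a user moves a slider along a path of items and stops at the first one that looks different from a reference. Existing theory takes the path to be straight. We determine what is gained by bending it. Consider learning a rank-$r$ Mahalanobis metric on $\mathbb R^d$, up to scale, from $N$ responses with noisy thresholds in a bounded feature space. Straight paths cannot beat the error $\sqrt{rd/N}$. One bend gives error $rd/N$, using non-adaptive queries and a convex feasibility program. With $k$ bends and adaptive queries, the minimax error is of order $rd/(kN)$ after an explicit burn-in. With unlimited bends, exactly $r$ queries are needed for arbitrary accuracy.

## 1 Introduction

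Does it matter whether a slider moves in a straight line? In the perceptual adjustment query of Xu, McRae, Wang, Davenport and Pananjady [1], a slider traces a path of items starting at a reference item. The user stops at the first item whose squared Mahalanobis distance from the reference reaches a noisy threshold. The authors of [1] note that any path could be used, and choose straight lines for simplicity. At a fixed noise level, they estimate a low-rank metric from $N$ responses with error of order $N^{-1/3}$. They leave open the optimal rate and the best choice of directions.

On a straight path, a response is a distance multiplied by noise. For smooth noise this is a regular statistical model, and no estimator or choice of directions gets past $N^{-1/2}$. On a bent path, a response also records which other items the user passed without stopping. This leads to our question:

> *How accurately can a metric be learned from $N$ PAQs if each path may bend $k$ times?*

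### 1.1 Does bending help? A two-dimensional vignette

Suppose we want the ratio $\varrho=a^\top\Sigma^\star a/b^\top\Sigma^\star b$ for two directions $a$ and $b$. Averaging straight PAQs along each direction gives error of order $N^{-1/2}$.

Now let the slider travel out to $a$, back to the reference, and out along $b$. A user who gets past $a$ has a threshold above $a^\top\Sigma^\star a$. That user stops at a point $\gamma b$ with $\gamma^2>\varrho$, whatever the noise was. If the threshold has a positive continuous density at $a^\top\Sigma^\star a$, the smallest such $\gamma^2$ among $N$ queries exceeds $\varrho$ by only $O(1/N)$.

### 1.2 Our contributions and organization

We measure error by the Frobenius distance between trace-normalized metrics. The first three rows below concern paths in a ball whose radius is comparable to the distance that the queries of [1] already travel. They hold once $N$ exceeds an explicit burn-in.

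| Paths | Error | Theorems |
|---|---|---|
| straight, even adaptive | $\gtrsim\sqrt{rd/N}$ | 3 |
| one bend, non-adaptive | $\asymp rd/N$ | 1, 3 |
| $k$ bends, adaptive | $\asymp rd/(kN)$ | 2, 3 |
| unlimited bends | arbitrarily small if and only if $N\ge r$ | 4 |

The upper bounds hold for every rank and condition number, and the noise law may be unknown. Section 2 gives the model and Section 3 the algorithms. Section 4 states the results, Section 5 discusses their limits, and Sections 6–8 prove them.

### 1.3 Related work

**Metric learning.** The closest work is [1]. PAQs have since been used for color perception [2] and affect recognition [3]. The paths in [3] are built to be monotone, whereas ours deliberately turn back. We know of no earlier analysis of how the shape of the path affects the rate. Low-rank metrics are learned from noisy triplets in [4], and metrics are learned from adaptive noiseless triplets in [5].

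**Statistical techniques.** It is classical that a parameter-dependent support can give the rate $1/N$ [6]. Our estimator is a form of consistent reconstruction, which attains this rate for linear measurements with uniform noise [7, 8]. Similar rates are known for quantized measurements of low-rank matrices [9], and comparisons of two random quadratic forms appear in [10]. In those settings the sharp edge comes from the noise law or the quantizer. Here the path creates it, and the noise may be smooth.

Our upper bound uses the small-ball method [11, 12] and the fact that positivity can replace nuclear norm regularization [13]. Our lower bound combines an information inequality for first-passage times (Lemma 3) with the device of revealing directions of large conditional variance. We take that device from the "cleanup" steps of Girish, Sinha, Tal and Wu [14]. For straight paths we bound information through a log-Sobolev inequality, as in [15].

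### 1.4 Notation

For a symmetric matrix $S$, write $S[x]=x^\top Sx$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. The Euclidean norm is $|\cdot|$, and $x_+=\max\{x,0\}$. A dot denotes a derivative in the slider position. Constants $c,C$ may change from line to line.

## 2 Formal model

### 2.1 Mahalanobis metric learning

Let $d\ge2$ and $1\le r\le d$. The metric $\Sigma^\star\succeq0$ is nonzero and has rank at most $r$. Our target is
$$S^\star=\Sigma^\star/\operatorname{tr}\Sigma^\star,$$
which determines all comparisons between distances. We write $q(x)=S^\star[x]$.

### 2.2 PAQs along polygonal paths

Place the reference at the origin. A *path with $k$ bends* is a continuous map $p:[0,k+1]\to\mathbb R^d$ with $p(0)=0$ that is affine between consecutive integers. Its values at the integers are its *vertices*.

As in [1], each query has a threshold $y+\eta\ge0$, where $y$ is the perceptual boundary and $\eta$ is noise. Set $w=(y+\eta)/\operatorname{tr}\Sigma^\star$. The response is
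$$T=\inf\{t:q(p(t))\ge w\},$$
with $T=\infty$ if the user reaches the end without stopping. The case $k=0$ is the query of [1] on a finite slider. A design is *adaptive* if its paths may depend on earlier responses.

### 2.3 Noise model

**Assumption 1.** The thresholds $w_1,\dots,w_N$ are independent of each other and of the design's random choices. For a known $\Lambda\ge2$, each satisfies $\mathbb P(1/\Lambda\le w_i\le\Lambda)\ge1/\Lambda$.

The thresholds need not share a law, have a density, or have a mean. Their order of magnitude must be known. For example, the zero-mean noise of [1], with $y+\eta\le y^\uparrow$, has $\mathbb P(y+\eta\ge y/2)\ge y/(2y^\uparrow)$. It satisfies Assumption 1 with $\Lambda=4y^\uparrow/y$ in units where $y/2\le\operatorname{tr}\Sigma^\star\le2y$.

Theorem 1 also allows *drift* of known size $\beta\in[0,1/4]$. This means that the threshold may vary along the path as an arbitrary continuous function with values in $[w,(1+\beta)w]$. In the other theorems, $\beta=0$.

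## 3 Methodology

### 3.1 Statistical estimation

A user who passes $v$ and stops at $x$ certifies that $(1+\beta)q(x)\ge q(v)$. The threshold does not appear in this inequality. Our estimator is any point of the convex set
$$\mathcal C=\left\{S\succeq0:\ \operatorname{tr}S=1,\ \ (1+\beta)S[p_i(T_i)]\ge S[p_i(j)]\ \text{ for all } i \text{ and integers } 0\le j<T_i<\infty\right\}.\tag{1}$$
This set always contains $S^\star$.

### 3.2 Algorithm

Let $K\ge1$ be an absolute constant, fixed in Section 6.1. Put
$$\Gamma=\log(20K^3\Lambda),\qquad R=7K^2e^{\Gamma/2}\sqrt d.$$
For each query, draw independent $a,b\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}[0,1]$. Given an integer $m\ge1$, define a randomly shifted grid of scales by
$$h=2\Gamma/m,\qquad \log\rho_j^2=-\Gamma+(j-U)h,\qquad j=1,\dots,m.\tag{2}$$
A query is skipped if its path is undefined or leaves the ball of radius $R$.

**Step 1: one-bend paths.** Take $m=1$ and use the path
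$$0\ \to\ \rho_1(a-2Kb)\ \to\ \rho_1(a+6Kb).$$

**Step 2: ladder paths.** Given a pilot estimate $\widetilde S\succeq0$ of trace one, let $\hat a=a/\sqrt{\widetilde S[a]}$ and $\hat b=b/\sqrt{\widetilde S[b]}$. Visit the *tips*
$$\rho_1\hat a,\quad e^{h/4}\rho_1\hat b,\quad\dots,\quad\rho_m\hat a,\quad e^{h/4}\rho_m\hat b$$
in this order, returning to the origin between tips. This path has fewer than $4m$ bends.

**Final algorithm.** Let $m_0=\lceil2\Gamma\rceil$. If $k<4m_0$, use $N$ one-bend paths and solve (1). Otherwise, let $J$ be the largest integer with $4m_02^J\le k$. Run one batch of one-bend paths, followed by batches of ladders with $m=m_0,2m_0,\dots,2^Jm_0$. After each batch, solve (1) for that batch and use the solution as the next pilot. The last batch receives half of the queries, and the others share the rest equally, up to rounding.

**Practical considerations.** The estimator ignores stops on the first leg of a one-bend path. That query can therefore be shown as an ordinary straight slider that starts away from the reference.

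## 4 Theoretical results

In the first two theorems, Assumption 1 holds and $C$ depends only on $\Lambda$.

**Theorem 1 (one bend).** *Let $u\ge rd$ and $N\ge Cu$, and collect $N$ one-bend responses. With probability at least $1-3e^{-u}$, every $\widehat S\in\mathcal C$ satisfies*
$$\|\widehat S-S^\star\|_F\le C\Big(\frac uN+\beta\Big).$$

**Theorem 2 ($k$ bends).** *Let $k\ge1$, $u\ge rd$ and $N\ge C(u+\log\log3k)\log2k$. With probability at least $1-6e^{-u}$, the output of the final algorithm satisfies*
$$\|\widehat S-S^\star\|_F\le C\,\frac{u}{kN}.$$

For the lower bounds, fix a density $f=\varphi^2$, where $\varphi$ is smooth, supported on $[1/2,3/2]$, and symmetric about $1$. Let $y=1$ and let the thresholds $y+\eta_i$ be i.i.d. with density $f$. Define
$$\mathcal M_r=\{\Sigma\succeq0:\ \operatorname{rank}\Sigma\le r,\ 1\le\operatorname{tr}\Sigma\le2\}.$$
On this class, the noise assumption of [1] holds, and so does Assumption 1 with $\Lambda=4$.

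**Theorem 3 (lower bounds).** *Fix $A\ge1$. Consider any randomized adaptive design of $N$ paths, each with at most $k$ bends and contained in the ball of radius $A\sqrt d$. For any estimator there is $\Sigma^\star\in\mathcal M_r$ such that, with probability at least $1/2$,*
$$\|\widehat S-S^\star\|_F\ \ge\ c\cdot\begin{cases}\min\Big\{\sqrt{\dfrac{rd}{N}},\ \dfrac1{\sqrt r}\Big\},&k=0,\\[2ex]\min\Big\{\dfrac{rd}{kN},\ \dfrac1{r\log2r}\Big\},&k\ge1.\end{cases}$$
*Here $c>0$ depends only on $f$ and $A$. If $r\ge2$ and the paths are not confined to a ball, the same bounds hold with $d$ replaced by $r$.*

Taking $u=3rd$ in Theorem 2 gives the minimax rate.

**Corollary 1.** *In the setting of Theorem 3, let $k\ge1$ and let $A$ be a sufficiently large constant. Suppose that*
$$N\ge C(rd+\log\log3k)\log2k\qquad\text{and}\qquad kN\ge r^2d\log2r.$$
*Then the smallest error attainable with probability $0.9$, uniformly over $\mathcal M_r$, is of order $rd/(kN)$.*

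**Theorem 4 (unlimited bends).**

(a) *For every $\varepsilon>0$ and $\Lambda\ge2$, there is a deterministic adaptive design of $r$ polygonal paths in the ball of radius $R$, with an estimator, such that $\|\widehat S-S^\star\|_F\le\varepsilon$ for every $S^\star$ of rank at most $r$ and all thresholds $w_i\in[1/\Lambda,\Lambda]$.*

(b) *Let $r\ge2$ and let the thresholds have density $f$. There is $\varepsilon(r)>0$ such that, for every randomized adaptive design of $r-1$ polygonal paths and every estimator, the error exceeds $\varepsilon(r)$ with probability at least $1/2$ for some $\Sigma^\star\in\mathcal M_r$.*

**Error rates.** For well-conditioned $\Sigma^\star$ of rank $r>8$ and a fixed noise level, the bound of [1], divided by $\operatorname{tr}\Sigma^\star$, is of order $\sqrt r\,(d/N)^{1/3}$. For small $\varepsilon$, Theorem 3 shows that any method using straight paths in the ball needs order $rd/\varepsilon^2$ queries. One bend needs order $rd/\varepsilon$.

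**Adaptivity.** The inequalities in (1) are noiseless, so one might hope to bisect and converge exponentially, as with noiseless triplets. However, the threshold decides which inequality is returned. In the range of Corollary 1, adaptivity gains only a constant factor for one-bend paths.

**Scale.** The paper [1] also estimates $\operatorname{tr}\Sigma^\star$, and our faster rate does not apply to that scalar. For i.i.d. zero-mean noise of variance $\nu_\eta^2$, it can be recovered separately. Ask $N$ straight PAQs, as in [1], along one fresh Gaussian direction $a$. Their mean squared response $\overline{\gamma^2}$ has expectation $y/\Sigma^\star[a]$. Put $\widehat\Sigma=y\widehat S/(\overline{\gamma^2}\,\widehat S[a])$. Chebyshev's inequality and (3) below give, with probability $0.9$,
$$\frac{\|\widehat\Sigma-\Sigma^\star\|_F}{\operatorname{tr}\Sigma^\star}\lesssim\|\widehat S-S^\star\|_F+\frac{\nu_\eta}{y\sqrt N}$$
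whenever the right side is small. The second term has no factor of $r$ or $d$.

## 5 Discussion

The gain from bending relies on the noise entering through a threshold that is nearly constant during one query. This is how [1] models the noise. Errors of another kind, such as imprecise slider placement, would not cancel in (1). The drift term in Theorem 1 covers small changes of threshold within a query. We have not tested how well people follow the model on non-monotone paths.

Three mathematical questions remain. We do not know the minimax error for $N$ between $r$ and the burn-in of Theorem 2. We do not know whether the cap $1/(r\log2r)$ in Theorem 3 can be raised to $1/\sqrt r$. We also have not determined how much of the factor $k$ is available without adaptivity.

## 6 Proofs of Theorems 1 and 2

Both theorems follow from a guarantee for one batch.

**Proposition 1.** *Let $u\ge rd$ and $n\ge Cu$. Suppose a batch consists of either*

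- *$n$ one-bend paths, or*
- *$n$ ladders with $\beta=0$, $h\le1$, and a fixed pilot satisfying $\|\widetilde S-S^\star\|_F\le h/(16K^2)$.*

*With probability at least $1-3e^{-u}$, every $S\in\mathcal C$ satisfies $\|S-S^\star\|_F\le C(hu/n+\beta)$.*

Theorem 1 is the first case, where $h=2\Gamma$. It also gives Theorem 2 when $k<4m_0$.

For $k\ge4m_0$, let $h_j=2\Gamma/(2^jm_0)\le1$. Apply Proposition 1 to each of the first $J+1$ batches, conditionally on the past, with $u'=u+\log(J+1)$ in place of $u$. By the assumption on $N$, each of these batches has at least $C'u'$ queries, with $C'$ as large as we wish. The one-bend batch then has error at most $h_0/(16K^2)$. Inductively, the ladder batch with spacing $h_j$, $j<J$, has error at most $h_{j+1}/(16K^2)$. These batches fail with total probability at most $3e^{-u}$.

Given a valid pilot, the last batch has error at most $Ch_Ju/N$, except with probability $3e^{-u}$. Since $h_J\le16\Gamma/k$, Theorem 2 follows. $\square$

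### 6.1 Proof of Proposition 1

For symmetric $S$, define
$$P_S(a,b)=\begin{cases}q(b)\,a^\top Sb-(a^\top S^\star b)\,S[b]&\text{for one-bend paths},\\ q(a)\,S[b]-q(b)\,S[a]&\text{for ladders}.\end{cases}$$
In both cases $P_S$ is linear in $S$ and $P_{S^\star}=0$.

**Lemma 1.** *There is an absolute $c_0\in(0,1)$ such that $\mathbb P(P_\Delta(a,b)\le-c_0)\ge2c_0$ for every symmetric $\Delta$ with $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F=1$.*

Let $\mathcal G$ be the set of pairs $(a,b)$ such that both $g=a$ and $g=b$ satisfy
$$1/K\le q(g)\le K,\qquad|g|\le K\sqrt d,\qquad\big|(\widetilde S-S^\star)[g]\big|\le K\|\widetilde S-S^\star\|_F.$$
The last condition is omitted for one-bend paths.

Since $\operatorname{tr}S^\star=1$, we have $\mathbb Ee^{-\lambda q(a)}\le(1+2\lambda)^{-1/2}$. Taking $\lambda=1/(2t)$ gives
$$\mathbb P(q(a)\le t)\le\sqrt{et}.\tag{3}$$
By (3), Markov's inequality and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le2(\sqrt{e/K}+1/K+3/K^2)$. We fix $K$ so that this is at most $c_0$.

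**Lemma 2.** *Let $0<s\le\min\{h,1\}/4$. Conditionally on any $(a,b)\in\mathcal G$, the following holds with probability at least $s/(h\Lambda)$. Every $S\succeq0$ obeying this query's inequalities in (1) satisfies*
$$P_S(a,b)\ge-C(s+\beta)\,(S[a]+S[b]).\tag{4}$$

**Step 1: mark a subsample.** Let $\alpha=C_0u/n$ for a large absolute constant $C_0$, and let $s=\alpha h\Lambda$. For $n\ge Cu$, this $s$ is admissible in Lemma 2.

For the analysis only, we mark queries using independent coins. If $(a_i,b_i)\in\mathcal G$, thin the event of Lemma 2 to have conditional probability exactly $\alpha$, and mark query $i$ on the thinned event. Otherwise mark it with probability $\alpha$. The marks are i.i.d. and independent of the pairs $(a_i,b_i)$. Every marked query with $(a_i,b_i)\in\mathcal G$ satisfies (4) for all $S\in\mathcal C$.

By a Chernoff bound, the number $M$ of marks is at least $C_0u/2$, except with probability $e^{-u}$. Condition on such a set of marks. The marked pairs are still i.i.d. Gaussian, and the sums below run over them.

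**Step 2: prove a uniform lower bound.** Let $\mathcal E$ be the set of symmetric $\Delta$ with $\operatorname{tr}\Delta=0$, $\|\Delta\|_F=1$ and $\|\Delta\|_*\le2\sqrt r$. Write $\mathbf 1_{\mathcal G}(a_i,b_i)P_\Delta(a_i,b_i)=\langle B_i,\Delta\rangle$ with $B_i$ symmetric. Let $\chi(x)=\min\{x_+,1\}$. Lemma 1 gives $\mathbb E\chi(-\langle B_i,\Delta\rangle)\ge c_0^2$ for $\Delta\in\mathcal E$.

For a unit vector $v$, we have $|B_i[v]|\le2K((a_i^\top v)^2+(b_i^\top v)^2)$, which is sub-exponential. Let $\epsilon_i$ be independent random signs. Since $M\ge d$, Bernstein's inequality and a $1/4$-net of the sphere [17] give
$$\mathbb E\Big\|\frac1M\sum\epsilon_iB_i\Big\|_{\rm op}\le C\sqrt{d/M}.$$
By symmetrization and contraction [16],
$$\mathbb E\sup_{\Delta\in\mathcal E}\frac1M\sum\Big(\mathbb E\chi(-\langle B_i,\Delta\rangle)-\chi(-\langle B_i,\Delta\rangle)\Big)\le C\sqrt{rd/M}\le c_0^2/4.$$
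The bounded differences inequality now shows that, except with probability $e^{-u}$,
$$\frac1M\sum(-\langle B_i,\Delta\rangle)_+\ge c_0^2/2\qquad\text{for all }\Delta\in\mathcal E.\tag{5}$$
Also, except with probability $e^{-u}$, the standard bound on the norm of a Gaussian matrix gives
$$\Big\|\frac1M\sum(a_ia_i^\top+b_ib_i^\top)\Big\|_{\rm op}\le18.\tag{6}$$

**Step 3: combine the bounds.** Let $S\in\mathcal C$ and $\Delta=S-S^\star$. This matrix has trace zero and at most $r$ negative eigenvalues, so $\|\Delta\|_*\le2\sqrt r\|\Delta\|_F$. Since $P_\Delta=P_S$, inequalities (5), (4) and (6) give
$$\frac{c_0^2}2\|\Delta\|_F\le\frac1M\sum(-\langle B_i,\Delta\rangle)_+\le\frac{C(s+\beta)}M\sum\big(S[a_i]+S[b_i]\big)\le18C(s+\beta).$$
Substituting $s=C_0\Lambda hu/n$ proves the proposition. $\square$

#### 6.1.1 Proof of Lemma 1

In both cases $P=P_\Delta$ has mean zero. We first show that $\mathbb EP^2\ge1$.

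For ladders, $\mathbb E[P\mid b]=\Delta[b]$, which has second moment $2$.

For one-bend paths, use the identity $\mathbb E\,X[b]\,Y[b]=\operatorname{tr}X\operatorname{tr}Y+2\operatorname{tr}(XY)$, valid when $X$ is symmetric. Averaging over $a$ first gives
$$\mathbb E[P\cdot a^\top\Delta b]=\mathbb E\big[q(b)\,b^\top\Delta^2b-\Delta[b]\,b^\top S^\star\Delta b\big]=1+2\operatorname{tr}(S^\star\Delta^2)-2\operatorname{tr}(\Delta S^\star\Delta)=1.$$
Since $\mathbb E(a^\top\Delta b)^2=1$, the Cauchy–Schwarz inequality gives $\mathbb EP^2\ge1$.

A polynomial of degree four in Gaussian variables satisfies $\|P\|_{L^4}\le9\|P\|_{L^2}$, by hypercontractivity [18]. Hölder's inequality then gives $\|P\|_{L^1}\ge\|P\|_{L^2}/81$. Hence $\mathbb E(-P)_+\ge\|P\|_{L^2}/162$. The Paley–Zygmund inequality, applied to $(-P)_+$, yields $\mathbb P(P\le-1/324)\ge324^{-2}$. $\square$

#### 6.1.2 Proof of Lemma 2

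The grid (2) meets any fixed subinterval of $[-\Gamma,\Gamma]$ of length $s\le h$ with probability $s/h$.

**One-bend paths.** On $\mathcal G$ the path lies in the ball of radius $R$. Write
$$q(a+\tau b)=q_0+q(b)(\tau-\tau_0)^2,\qquad\tau_0=-a^\top S^\star b/q(b).$$
Then $0\le q_0\le K$ and $|\tau_0|\le K$. Put $L=\tau_0+2K\in[K,3K]$. Since $q(b)L^2\ge K$,
$$K\le q(a-2Kb)\le\min\{2q(b)L^2,\ 10K^3\}.$$
Let $v=\rho_1(a-2Kb)$ be the bend, and consider the event
$$q(v)<w\le e^sq(v).\tag{7}$$
For $w\in[1/\Lambda,\Lambda]$, this event asks $\log\rho_1^2$ to lie in a subinterval of $[-\Gamma,\Gamma]$ of length $s$. So (7) has probability at least $s/(h\Lambda)$.

Parametrize the second leg as $\rho_1(a+\tau b)$ with $\tau=\tau_0+L+2\zeta$. Up to the point $\zeta=0$, the whole path has $q\le q(v)$. For $\zeta\ge0$,
$$\frac{q(a+\tau b)}{q(a-2Kb)}\ge1+\frac{4L\zeta}{2L^2}\ge1+\frac{2\zeta}{3K}.$$
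At $\zeta=2K(s+\beta)$ we still have $\tau\le6K$. There the ratio is at least $1+\frac43(s+\beta)\ge(1+\beta)e^s$, because $s+\beta\le1/2$. So on (7), the user stops at some $0<\zeta\le2K(s+\beta)$.

The inequality in (1) for the vertex $v$ now reads
$$-\beta S[a+\tau b]\le S[a+\tau b]-S[a-2Kb]=2(\tau+2K)\big(b^\top S(a+\tau_0b)+\zeta S[b]\big).$$
Here $0\le\tau\le6K$, and $P_S=q(b)\,b^\top S(a+\tau_0b)$. Rearranging gives (4).

**Ladders.** On $\mathcal G$ we have $|\widetilde S[g]/q(g)-1|\le h/16$ for $g=a,b$. So the path lies in the ball of radius $R$, and $|\log q(\hat a)|,|\log q(\hat b)|\le h/8$. The value of $\widetilde S[\cdot]$ grows by a factor $e^{h/2}$ from each tip to the next. Therefore $q$ grows by a factor of at least $e^{h/4}\ge e^s$.

As before, with probability at least $s/(h\Lambda)$, the event (7) holds for one of the tips $v=\rho_j\hat a$. The user then passes $v$ and stops on the way to the next tip, at a multiple $x$ of $b$ with $q(x)=w$. The inequality $S[x]\ge S[v]$ implies $e^sS[b]/q(b)\ge S[a]/q(a)$. Hence
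$$P_S\ge-(e^s-1)\,q(a)S[b]\ge-2KsS[b].\qquad\square$$

## 7 Proof of Theorem 3

Constants in this section depend only on $f$ and $A$. Let $F$ be the distribution function of $f$. Replacing $r$ by $\min\{r,\lfloor d/2\rfloor\}$ changes only constants, so assume $r\le d/2$. We will bound a Bayes probability, so we may fix the design's random seed.

Split $p=(p_1,p_2)\in\mathbb R^r\times\mathbb R^{d-r}$. For $\Theta\in\mathbb R^{r\times(d-r)}$, define $\Sigma_\Theta$ by
$$\Sigma_\Theta[p]=|z|^2,\qquad z=p_1/\sqrt r+\Theta p_2.$$
It has rank $r$ and trace $1+\|\Theta\|_F^2$. Let the $D=r(d-r)$ entries of $\Theta$ be i.i.d. $\mathcal N(0,\sigma^2)$, where $\sigma^2=\delta^2/d$ and $\delta\le1/(4\sqrt r)$. We regard $\Theta$ as a vector in $\mathbb R^D$, and write $I(\cdot\,;\cdot)$ for mutual information.

**Proposition 2.** *Suppose that one of the following holds.*

(i) *The mutual information between $\Theta$ and the $N$ responses is at most $D$.*

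(ii) *Under every law of $\Theta$ with covariance at most $20\sigma^2I_D$, every admissible query has $I(\Theta;T)\le D/N$.*

*Then every estimator satisfies $\mathbb P(\|\widehat\Theta-\Theta\|_F\le c_1\sigma\sqrt D)\le1/4$, for an absolute constant $c_1>0$.*

**Proposition 3.** *Under every law of $\Theta$ with covariance at most $20\sigma^2I_D$, a path with at most $k$ bends and $|p_2|\le A\sqrt d$ has*
$$I(\Theta;T)\le C(k+1)\big(\delta+r\delta^2\log(1/\delta)\big).$$

**Reduction to $\Theta$.** By Markov's inequality, $\|\Theta\|_F\le1/2$ with probability at least $3/4$, and then $\Sigma_\Theta\in\mathcal M_r$.

The off-diagonal block of $S_\Theta=\Sigma_\Theta/\operatorname{tr}\Sigma_\Theta$ is $\Theta/(\sqrt r(1+\|\Theta\|_F^2))$. On the ball of radius $1/2$, the map $\theta\mapsto\theta/(1+|\theta|^2)$ has a symmetric Jacobian with eigenvalues at least $1/3$. On this ball, therefore,
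$$\|\Theta-\Theta'\|_F\le3\sqrt r\,\|S_\Theta-S_{\Theta'}\|_F.$$
Let $\widehat\Theta$ minimize $\|\widehat S-S_{\Theta'}\|_F$ over the ball. Whenever $\Theta$ is in the ball, $\|\widehat\Theta-\Theta\|_F\le6\sqrt r\,\|\widehat S-S_\Theta\|_F$. Also $\sigma\sqrt D\ge\delta\sqrt{r/2}$.

So if Proposition 2 applies, then with probability at least $1/2$ we have both $\Sigma_\Theta\in\mathcal M_r$ and $\|\widehat S-S_\Theta\|_F\ge c\delta$. It remains to choose $\delta$.

**Bent paths.** Take $\delta=c\min\{rd/(kN),\,1/(r\log2r)\}$. Then $r\delta\log(1/\delta)$ is bounded, uniformly for small $c$. Proposition 3 gives $I(\Theta;T)\le Ck\delta\le D/N$, so (ii) holds.

**Straight paths.** Consider the path $t\mapsto tp$, $0\le t\le1$, and let $Q=\Sigma_\Theta[p]$. The response has density $2tQf(t^2Q)$ on $[0,1]$ and mass $1-F(Q)$ at infinity. Its Fisher information about $Q$ vanishes for $Q<1/2$. Otherwise it is at most
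$$\frac1{Q^2}\int\Big(1+\frac{xf'(x)}{f(x)}\Big)^2f(x)\,dx+\frac{f(Q)^2}{1-F(Q)}\le\frac CQ.$$
Here we used $f(Q)^2\le(1-F(Q))\int f'^2/f$, and the second term is zero when $f(Q)=0$.

Since $\|\nabla_\Theta Q\|_F^2\le4QA^2d$, the score of one query with respect to $\Theta$ has expected squared norm at most $Cd$. The scores of successive queries are martingale differences, so these bounds add.

Let $\mathcal L$ be the likelihood of all the responses. Its square root is locally Lipschitz in $\Theta$. The Gaussian log-Sobolev inequality [16] gives
$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\le\frac{\sigma^2}2\,\mathbb E_{\rm posterior}\|\nabla\log\mathcal L\|_F^2.$$
Averaging over the responses bounds the mutual information by $CN\delta^2$. So (i) holds for $\delta=c\min\{\sqrt{rd/N},\,1/\sqrt r\}$.

**Unconfined paths.** Let $r_0=\lfloor r/2\rfloor$. Let $p_1,p_2\in\mathbb R^{r_0}$ be the first two blocks of coordinates, and use
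$$z=\big(p_1/\sqrt{2r_0}+\Theta p_2,\ \ p_2/\sqrt{2r_0}\big).$$
The metric has rank $2r_0\le r$ and trace $1+\|\Theta\|_F^2$. The user has surely stopped once $|p_2|^2=3r_0$, so each path may be cut there. The arguments above use confinement only to bound $|p_2|$. They therefore apply with $(r,d)$ replaced by $(r_0,2r_0)$. $\square$

### 7.1 Proof of Proposition 2

Assume (ii). We give the estimator extra information. Before each query, as long as the posterior covariance has an eigenvalue above $20\sigma^2$, reveal $\langle v,\Theta\rangle$ for a corresponding unit eigenvector $v$. The posterior here is conditioned on all responses and all values revealed so far.

A revealed direction lies in the kernel of every later posterior covariance. So the revealed directions $v_1,\dots,v_J$ are orthonormal. Conditioning on the information available at each revelation gives
$$20\sigma^2\,\mathbb EJ\le\mathbb E\sum_{j\le J}\langle v_j,\Theta\rangle^2\le\mathbb E\|\Theta\|_F^2=\sigma^2D.$$
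Hence $\mathbb P(J>D/2)\le1/10$.

At any time, let $\mu$ be the posterior. Let $\gamma$ be the Gaussian prior conditioned on the affine subspace cut out by the revealed values, with the directions treated as fixed. Put $\Psi=\mathrm{KL}(\mu\,\|\,\gamma)$, which starts at zero.

A query raises $\Psi$, in conditional expectation, by its mutual information under $\mu$. By (ii), this is at most $D/N$. A revelation does not raise $\Psi$ in conditional expectation, by the chain rule for relative entropy. At the end, therefore, $\mathbb E\Psi\le D$. Under (i), the same bound holds with no revelations and $J=0$.

In either case, with probability at least $4/5$ we have $J\le D/2$ and $\Psi\le10D$. On this event, let $\mathcal B$ be the ball of radius $c_1\sigma\sqrt D$ about $\widehat\Theta$. A Gaussian measure gives a ball the most mass when the ball is centered at its mean. Using $\mathbb P(\chi^2_n\le tn)\le(et)^{n/2}$, we obtain
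$$\gamma(\mathcal B)\le\mathbb P(\chi^2_{D-J}\le c_1^2D)\le(2ec_1^2)^{D/4}.$$
The data processing inequality gives $\mu(\mathcal B)\log(1/\gamma(\mathcal B))\le\Psi+\log2\le11D$. So $\mu(\mathcal B)\le1/20$ if $c_1$ is small. The probability that $\Theta\in\mathcal B$ is at most $1/5+1/20=1/4$. $\square$

### 7.2 Proof of Proposition 3

On a bent path, the support of $T$ moves with $\Theta$, so the relative entropy between two response laws can be infinite. The next lemma bounds the information directly.

**Lemma 3.** *Let $\theta$ be random. Let $H_\theta$ and a deterministic $\bar H$ be absolutely continuous functions from $[0,\ell]$ to $[0,1]$, equal to $0$ at $0$ and to $1$ at $\ell$. Suppose that $\mathbb P(T\le t\mid\theta)=\max_{s\le t}H_\theta(s)$. Put $Z=|\dot H_\theta-\dot{\bar H}|$. Then for every positive integrable function $\omega$,*
$$I(\theta;T)\le C\int_0^\ell\Big(\omega+\mathbb E\big[Z\log(2+Z/\omega)\big]\Big)\,dt.$$

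**Step 1: put the query in this form.** We may assume the path has exactly $k$ bends. Append a segment back to the origin, which does not change the response. Let $H_\Theta(t)=F(|z(t)|^2)$ on $[0,k+2]$, and continue it linearly from $0$ to $1$ on $[k+2,k+3]$. The variable in Lemma 3 then determines the response, with values above $k+2$ read as infinity. On the last interval $Z=0$, and we take $\omega=\delta$ there.

Let $\bar\Theta=\mathbb E\Theta$ and $\bar H=H_{\bar\Theta}$. Write $z=\bar z+\xi$, where $\xi=(\Theta-\bar\Theta)p_2$. Since $|p_2|$ and $|\dot p_2|$ are at most $2A\sqrt d$,
$$\mathbb E\,\xi\xi^\top\preceq C\delta^2I,\qquad\mathbb E\,\dot\xi\dot\xi^\top\preceq C\delta^2I,\qquad\mathbb E|\xi|^2+\mathbb E|\dot\xi|^2\le Cr\delta^2.\tag{8}$$

**Step 2: decompose the derivative into three terms.** Let $G(z)=2f(|z|^2)z$. This map vanishes for $|z|\ge2$. It and its first two derivatives are bounded in operator norm, independently of the dimension. We have $\dot H_\Theta-\dot{\bar H}=Z_1+Z_2+Z_3$, where
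$$\begin{aligned}Z_1&=\langle\nabla G(\bar z)\xi,\ \dot{\bar z}\rangle+\langle G(\bar z),\ \dot\xi\rangle,\\ Z_2&=\langle G(\bar z+\xi)-G(\bar z)-\nabla G(\bar z)\xi,\ \dot{\bar z}\rangle,\\ Z_3&=\langle G(\bar z+\xi)-G(\bar z),\ \dot\xi\rangle.\end{aligned}$$
Set
$$V=1+|\bar z|^2,\qquad\omega=\delta\big(1+|\dot{\bar z}|/V\big),\qquad\psi(x)=|x|\log(2+|x|/\omega).$$
Since $\psi$ increases in $|x|$ and $\psi(3x)\le9\psi(x)$, we have $\psi(Z)\le9\sum_i\psi(Z_i)$.

**Step 3: bound the three terms.**

*Term 1.* If $\nabla G(\bar z)\ne0$, then $V\le5$. So (8) gives $\mathbb EZ_1^2\le C\omega^2$. Since $\psi(x)\le|x|+x^2/\omega$, we get $\mathbb E\psi(Z_1)\le C\omega$.

*Term 2.* Let $Y$ be the norm of the Taylor remainder in $Z_2$. If $|\bar z|\le4$, then $Y\le C\min\{|\xi|,|\xi|^2\}$. Otherwise $Y\le C\,\mathbf 1\{|\xi|\ge|\bar z|/2\}$. In both cases $Y+Y^2\le C|\xi|^2/V$. Also $|Z_2|/\omega\le YV/\delta$, and $\log(2+YV/\delta)\le\log(V/\delta)+Y$. Therefore
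$$\mathbb E\psi(Z_2)\le Cr\delta^2\,|\dot{\bar z}|\,\frac{\log(V/\delta)}V\le Cr\delta^2\log(1/\delta)\,|\dot{\bar z}|\,V^{-3/4}.$$

*Term 3.* We have $|Z_3|\le C\min\{|\xi|,1\}\,|\dot\xi|$, so $\mathbb E(|Z_3|+Z_3^2)\le Cr\delta^2$. Since $\omega\ge\delta$, we have $\psi(Z_3)\le|Z_3|\log(1/\delta)+Z_3^2$. Hence $\mathbb E\psi(Z_3)\le Cr\delta^2\log(1/\delta)$.

**Step 4: integrate.** On each segment, $\bar z$ moves in one direction along a line. Let $s$ be signed arclength from the point of that line nearest the origin. Then $V\ge1+s^2$, so
$$\int_{\rm segment}|\dot{\bar z}|\,V^{-3/4}\,dt\le\int_{\mathbb R}(1+s^2)^{-3/4}\,ds\le C.$$
Each segment therefore contributes at most $C(\delta+r\delta^2\log(1/\delta))$ to the bound in Lemma 3. Summing over the segments proves the proposition. $\square$

#### 7.2.1 Proof of Lemma 3

We start with standard comparison properties of the running maximum. For an absolutely continuous $H$ with $H(0)=0$, let $\mathcal DH$ be the derivative of $t\mapsto\max_{s\le t}H(s)$. Almost everywhere,
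$$\mathcal DH(t)=\dot H(t)_+\,\mathbf 1\{H(s)\le H(t)\text{ for all }s\le t\}.\tag{9}$$
Thus $\dot H_1\le\dot H_2$ implies $\mathcal DH_1\le\mathcal DH_2$. For arbitrary $H_1,H_2$, define $H_3$ by $\dot H_3=\max\{\dot H_1,\dot H_2\}$. Then
$$\int(\mathcal DH_1-\mathcal DH_2)_+\le\int(\mathcal DH_3-\mathcal DH_2)=\max H_3-\max H_2\le\int(\dot H_1-\dot H_2)_+.\tag{10}$$

Next we build a reference density. Let $\Omega(t)=\int_0^t\omega$, and set
$$g_j=\mathcal D\big(\bar H+(2^j-1)\Omega\big)\quad(j\ge0),\qquad g=\frac34\sum_{j\ge0}4^{-j}g_j.$$
The functions $g_j$ increase with $j$, so $g\ge4^{-j}g_j$ for every $j$. Since $\int g_j\le1+2^j\Omega(\ell)$, we have $\int g\le1+\frac32\Omega(\ell)$.

The conditional density of $T$ is $L_\theta=\mathcal DH_\theta$. By (10),
$$\int(L_\theta-g_j)_+\le\int\big(Z-(2^j-1)\omega\big)_+.\tag{11}$$
The right side tends to zero as $j\to\infty$, so $L_\theta\le\sup_jg_j$ almost everywhere.

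Fix $t$. For $x\le g_0$ we have $x\log(x/g)\le0$. For $g_0<x<\sup_jg_j$, let $\nu(x)\ge1$ be the number of indices $j$ with $g_j<x$. Then $x\le g_{\nu(x)}\le4^{\nu(x)}g$. So the derivative of $x\log(x/g)$ in $x$ is at most $1+\nu(x)\log4\le3\nu(x)$. Integrating in $x$ gives
$$L_\theta\log(L_\theta/g)\le3\sum_{j\ge0}(L_\theta-g_j)_+.$$

Mutual information is at most the average relative entropy to any fixed density. Using the density $g/\int g$ and (11), we obtain
$$I(\theta;T)\le\frac32\Omega(\ell)+3\int\mathbb E\sum_{j\ge0}\big(Z-(2^j-1)\omega\big)_+.$$
The sum has at most $1+\log_2(1+Z/\omega)$ nonzero terms, and each is at most $Z$. This proves the lemma. $\square$

## 8 Proof of Theorem 4

### 8.1 Part (a): $r$ queries suffice

**One query finds an approximate maximizer.** Fix a small $\kappa>0$. Let $\mathcal X$ be a finite list of vectors with $|x|^2\le2$ and $\max_{\mathcal X}q\ge1/(2r)$. A *pass* at scale $\rho$ visits $\rho x$ for each $x\in\mathcal X$, returning to the origin each time. Form one path from successive passes. Start at $\rho^2=1/(4\Lambda)$, multiply $\rho^2$ by $1+\kappa$ each time, and end with the first pass that has $\rho^2\ge2r\Lambda$.

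The user does not stop in the first pass and has stopped by the end of the last. If they stop on the way to $\rho x$, then
$$\rho^2q(x)\ge w>\frac{\rho^2}{1+\kappa}\max_{\mathcal X}q.$$
So the response identifies an entry of $\mathcal X$ that maximizes $q$ up to a factor $1+\kappa$.

**Each query finds one eigenpair.** In the first query, let $\mathcal X$ be a $\kappa$-net of the unit sphere, and call the result $e_1$. In query $j=2,\dots,r$, list the vectors
$$\sqrt{\cos\vartheta}\;e_1+\sqrt{\sin\vartheta}\;e.$$
Here $(\vartheta,e)$ runs over a $\kappa$-net of the pairs with $\vartheta\in[0,\pi/2]$ and $e$ a unit vector orthogonal to $e_1,\dots,e_{j-1}$. Call the resulting pair $(\vartheta_j,e_j)$. Since $\|S^\star\|_{\rm op}\ge1/r$, every list has $\max_{\mathcal X}q\ge1/(2r)$ when $\kappa$ is small. Let $\widehat S$ be the trace normalization of
$$e_1e_1^\top+\sum_{j=2}^r\min\{\tan\vartheta_j,1\}\,e_je_j^\top.$$

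**The error tends to zero uniformly.** Suppose the error exceeds $\varepsilon$ for a sequence of instances with $\kappa\to0$. Pass to a subsequence along which $S^\star$ and all $e_j,\vartheta_j$ converge, and use the same symbols for the limits. The limit $S^\star$ has trace one and rank at most $r$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues.

Every pair that is admissible in the limit is a limit of net points. So the limits are exact maximizers. In particular, $e_1$ is a top eigenvector, and $(\vartheta_j,e_j)$ maximizes
$$\lambda_1\cos\vartheta+S^\star[e]\sin\vartheta.$$
By induction on $j$, we get $\tan\vartheta_j=\lambda_j/\lambda_1$, and $e_j$ is an eigenvector for $\lambda_j$ whenever $\lambda_j>0$. Hence $\widehat S\to S^\star$, a contradiction. $\square$

### 8.2 Part (b): $r-1$ queries do not suffice

Let $\mathcal U$ be the set of positive definite $r\times r$ matrices with trace in $(1,2)$, acting on the first $r$ coordinates. Give it the uniform prior. Choose $\kappa>0$ so that the compact set $\mathcal U'$ of points at Frobenius distance at least $4\kappa$ from the complement of $\mathcal U$ has prior mass at least $3/4$.

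Fix the design's seed and all its responses. By (9), a response $t<\infty$ contributes the likelihood factor
$$2f(\Sigma[p(t)])\,\big(p(t)^\top\Sigma\,\dot p(t)\big)_+\,\mathbf 1\{\Sigma[p(s)]\le\Sigma[p(t)]\text{ for all }s\le t\}.$$
An infinite response contributes $1-F(\max_s\Sigma[p(s)])$.

There are at most $r-1$ stopping points, so some unit vector $v\in\mathbb R^r$ is orthogonal to all of them. Subtracting a positive multiple of $vv^\top$ from $\Sigma$ leaves $\Sigma p(t)$ unchanged at every stopping point, and increases no $\Sigma[p(s)]$. So it does not decrease the likelihood.

Let $\mathcal A$ be the set of $\Sigma\in\mathcal U'$ for which the estimate has error at most $\varepsilon$. The four translates $\mathcal A-j\kappa vv^\top$, $j=0,1,2,3$, lie in $\mathcal U$. Each has posterior mass at least that of $\mathcal A$.

These translates are disjoint if $\varepsilon$ is small in terms of $r$ alone. Indeed, for $r\ge2$, two positive definite matrices that differ by a matrix of rank one are not proportional. By compactness, the trace normalizations of two points of $\mathcal U'$ are therefore uniformly separated whenever the points differ by a rank-one matrix of norm at least $\kappa$.

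Hence $\mathcal A$ has posterior mass at most $1/4$. Adding the prior mass outside $\mathcal U'$, the probability of error at most $\varepsilon$ is at most $1/2$. Since $\mathcal U\subset\mathcal M_r$, the claim follows. $\square$
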